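# Straightening Curved Regularized Solution Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset showed that a curved path of regularized solutions can be tracked with uniform error $O(\epsilon^2)$ by taking one Newton step for each increment $\epsilon$ of the regularization parameter. We give a short, self-contained proof. When the gradient of the objective is used as a coordinate, the path becomes a line segment and the tracking error is exactly a Taylor remainder. The proof needs no convergence lemma for Newton's method, no estimate of the speed of the path, and no conversion of an optimality gap into a distance.

## 1 Introduction

Consider fitting a linear model to observations $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb{R}^p$. Write $C(\beta)$ for the total loss on the sample and $J(\beta)$ for a penalty, both convex. The regularized fits

$$\hat\beta(\lambda)=\arg\min_\beta\; C(\beta)+\lambda J(\beta) \tag{1}$$

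trace a curve as $\lambda$ varies. Rosset [7] approximates this curve by alternating a small increase in $\lambda$ with one Newton step. Informally, his main theorem says:

> For a regular loss and penalty, increments of size $\epsilon$ produce an error of $O(\epsilon^2)$, with one constant for the whole path.

The proof outlined in [7], with details deferred to [6], has three stages. It derives a recursion for an optimality gap by expanding the coordinatewise ratio $\nabla C/\nabla J$, computes the fixed point of that recursion, and converts the gap into a distance. Zhu and Liu [12] later analyzed the $l_2$ penalty by bounding the gradient at the iterates. Zavala and Anitescu [11] obtained second-order tracking for generalized equations. The simplest earlier argument known to us combines a bound on the motion of the optimum with the quadratic convergence of Newton's method. Versions of it appear in [9, 3, 4].

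Our proof uses a change of coordinates instead. A point at which the objective has gradient $v$ is an *exact* solution of the tilted problem

$$b(\lambda,v)=\arg\min_\beta\; C(\beta)+\lambda J(\beta)-v^\top\beta. \tag{2}$$

The point we want is $b(\lambda,0)$, and the Newton step is the tangent approximation to $b(\lambda,\cdot)$ at $v$, evaluated at $0$. The error is therefore $O(\|v\|^2)$. It remains only to see that $v=O(\epsilon)$.

Section 2 recalls the algorithm and compares our argument with earlier ones. Section 3 gives examples. The theorem and its complete proof are in Section 4, and Section 5 records two further consequences.

## 2 Path following algorithm

Let $I=[\lambda_0,\lambda_{max}]$. Wherever the derivatives exist, put

$$g(\lambda,\beta)=\nabla C(\beta)+\lambda\nabla J(\beta),\qquad H(\lambda,\beta)=\nabla^2C(\beta)+\lambda\nabla^2J(\beta).$$

Thus $g(\lambda,\hat\beta(\lambda))=0$. We use the Euclidean norm for vectors and the operator norm for matrices. On pairs $(\lambda,\beta)$ we use the norm $|\lambda|+\|\beta\|$.

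**Algorithm 1** (Rosset [7]) *Start from $\beta_0=\hat\beta(\lambda_0)$. Until $\lambda_{max}$ is reached, set $\lambda_{t+1}=\lambda_t+\epsilon$ and*

$$\beta_{t+1}=\beta_t-H(\lambda_{t+1},\beta_t)^{-1}g(\lambda_{t+1},\beta_t). \tag{3}$$

As in [7], $\beta^{(\epsilon)}(c/\epsilon)$ denotes the iterate at $\lambda_0+c$. If $c$ is not a multiple of $\epsilon$, we shorten the last increment so that it lands on $\lambda_0+c$. Linear interpolation between iterates works equally well, as we show after the proof.

### 2.1 The $l_1$-norm penalty

The theorem of [7] concerns Algorithm 1, and hence penalties that are smooth near the path. It also applies to the $l_1$ penalty on any closed interval where the sign vector of $\hat\beta$ is constant. One restricts (1) to the nonzero coordinates and imposes the regularity conditions on the restricted problem.

The bound does not extend across changes of sign vector for the active-set variant, Algorithm 2 of [7]. Take $J=\|\cdot\|_1$ and

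$$C(x,z)=\tfrac12(x+2z-2)^2+\tfrac12(z+1)^2 .$$

The optimality conditions give $\hat\beta(\lambda)=(2-\lambda,0)$ on $[\frac12,1]$ and $\hat\beta(\lambda)=(4-3\lambda,\lambda-1)$ on $[1,\frac43]$. Let $\lambda_0=\frac12$ and $\epsilon=1/(2k-1)$ with $k\ge2$, so that $\lambda_k=1+\epsilon/2$. That algorithm admits a variable only after a step has violated its optimality condition. Its $k$th iterate therefore still has $z=0$, and its error is at least $\epsilon/2$.

### 2.2 Connection to tracking arguments from numerical analysis

Algorithm 1 is a continuation method; see [1] for a survey. The usual analysis of such methods has four parts:

1. Show that the path is Lipschitz, as in [9, eq. (12)].
2. Bound the inverse Hessian in a tube around the path.
3. Express the error after a Newton step through the inverse Hessian and a remainder of the gradient, and deduce quadratic convergence. Parts 2 and 3 make up [3, Lemma 2]; see also [4, Proposition V.5].
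4. Show by induction that the iterates stay in the tube, as in [3, Lemma 3].

We keep the induction. In place of part 1 we use only that the given function $g$ is locally Lipschitz. Parts 2 and 3 become Taylor's formula for $b$. Under hypotheses stated point by point along the path, either proof also needs an argument for uniformity. In ours, the same change of coordinates supplies it, because it turns the path into a compact segment. The four-part argument is already much shorter than the one in [7], so our saving over it is smaller. It also has the advantage of expressing its constant directly through bounds on derivatives.

The ingredients of our proof are classical. Reading Newton's method as a Taylor expansion of the inverse function is associated with Euler, Chebyshev and Schröder; see [10]. The curve $s\mapsto b(\lambda,sv)$ is the Newton path discussed in [2], and tilted problems are studied in [5]. The map $\Psi$ below is the one commonly used to derive the implicit function theorem [8, Theorem 9.28]. Our contribution is to combine these into a proof of the tracking theorem, which we have not seen done elsewhere.

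## 3 Example: penalized Poisson and logistic regression

For an intercept-only Poisson model the change of coordinates is explicit. Let $C(\beta)=e^\beta-y\beta$, $J(\beta)=|\beta|$ and $0<\lambda<y-1$. On $\beta>0$ the gradient is $v=e^\beta-y+\lambda$, so

$$b(\lambda,v)=\log(y-\lambda+v),\qquad \hat\beta(\lambda)=\log(y-\lambda).$$

A Newton step from $\beta=b(\lambda,v)$ returns

$$\beta-e^{-\beta}v=\log(y-\lambda+v)-\frac{v}{y-\lambda+v}.$$

This is the tangent line to the logarithm at $y-\lambda+v$, evaluated at $y-\lambda$. The tracking error is the gap between the logarithm and its tangent.

For logistic regression with $J(\beta)=\|\beta\|^2$ there is in general no closed form for $b$, but the proof needs none. The objective is smooth and all eigenvalues of $H$ are at least $2\lambda$. Hence (1) has a solution and the hypotheses below hold for every $\lambda>0$. The same is true with squared error, Poisson or exponential loss.

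## 4 Theoretical closeness result

**Theorem 1** *Let $C$ and $J$ be convex and $0<\lambda_0<\lambda_{max}<\infty$. Suppose that for each $\lambda\in I$ problem (1) has a solution $\hat\beta(\lambda)$ such that*

- *(R1) $C$ and $J$ have Lipschitz Hessians in some neighborhood of $\hat\beta(\lambda)$;*
- *(R2) $H(\lambda,\hat\beta(\lambda))$ is invertible.*

*Then there are $K,\epsilon_0>0$ such that for all $0<\epsilon\le\epsilon_0$, Algorithm 1 is well defined and*

$$\|\beta^{(\epsilon)}(c/\epsilon)-\hat\beta(\lambda_0+c)\|\le K\epsilon^2\qquad\text{for all }0<c\le\lambda_{max}-\lambda_0 .$$

We use two facts from calculus. The first is that a locally Lipschitz map is Lipschitz on each compact subset of its domain. The second is the inverse function theorem [8, Theorem 9.24]: a $C^1$ map with invertible Jacobian at a point restricts to a $C^1$ diffeomorphism between open neighborhoods of that point and its image.

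**Proof** Let $U$ be the open set of pairs $(\lambda,\beta)$ such that $\lambda>0$, both Hessians exist and are Lipschitz near $\beta$, and $H(\lambda,\beta)$ is invertible.

**Lemma 2** *The map $\Psi(\lambda,\beta)=(\lambda,g(\lambda,\beta))$ is a $C^1$ diffeomorphism of $U$ onto an open set $V$.*

Its Jacobian determinant is $\det H\ne0$, so it is a local diffeomorphism and we need only check injectivity. If $\Psi(\lambda,\beta)=\Psi(\lambda,\gamma)=(\lambda,v)$, then $\beta$ and $\gamma$ both minimize the convex function in (2), as does every point between them. So $\Psi$ is constant along this segment near $(\lambda,\beta)$, and local injectivity forces $\gamma=\beta$. This proves the lemma.

Write $\Psi^{-1}(\lambda,v)=(\lambda,b(\lambda,v))$, so that $b(\lambda,0)=\hat\beta(\lambda)$ on $I$. Differentiating $g(\lambda,b(\lambda,v))=v$ gives

$$D_vb(\lambda,v)=H(\lambda,b(\lambda,v))^{-1}, \tag{4}$$

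which is locally Lipschitz because $b$, $H$ and matrix inversion are.

The segment $S=I\times\{0\}\subset V$ is compact, and hence so is the graph of the path, $\Gamma=\Psi^{-1}(S)\subset U$. Choose $r>0$ so that the closed $r$-neighborhoods of $S$ and $\Gamma$ lie in $V$ and $U$ respectively. Let $M\ge1$ be a Lipschitz constant for $D_vb$ on the first and for $g$ on the second. Set

$$K=2M^3,\qquad \epsilon_0=\min\{r/(2M),\,1/K\}.$$

Suppose that $\|\beta_t-\hat\beta(\lambda_t)\|\le\epsilon$, as holds for $t=0$, and let $\lambda=\lambda_{t+1}\in I$. The pair $(\lambda,\beta_t)$ is within $2\epsilon\le r$ of $(\lambda_t,\hat\beta(\lambda_t))\in\Gamma$, where $g$ vanishes. So the pair lies in $U$, step (3) is defined, and $v=g(\lambda,\beta_t)$ satisfies $\|v\|\le2M\epsilon\le r$. Since $\beta_t=b(\lambda,v)$, equations (3) and (4) give

$$
\begin{aligned}
\beta_{t+1}-\hat\beta(\lambda)&=b(\lambda,v)-D_vb(\lambda,v)\,v-b(\lambda,0)\\
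&=\int_0^1\big[D_vb(\lambda,sv)-D_vb(\lambda,v)\big]v\,ds .
\end{aligned}\tag{5}
$$

The norm of this is at most $\frac M2\|v\|^2\le K\epsilon^2\le\epsilon$. This is both the required bound and the induction hypothesis for the next step. ∎

The proof uses only $\lambda_t\in I$ and $|\lambda_{t+1}-\lambda_t|\le\epsilon$. It therefore covers the shortened last increment, as well as uneven or decreasing grids.

It also covers linear interpolation. The derivative $d\hat\beta/d\lambda=-H(\lambda,\hat\beta)^{-1}\nabla J(\hat\beta)$ is Lipschitz on $I$, so the path is within $O(\epsilon^2)$ of its chords between grid points. These chords are within $K\epsilon^2$ of the interpolated iterates.

### 4.1 Required regularity conditions

In [7] the conditions are described in words, as bounds near the path on third derivatives and on expressions in the gradients and Hessians, together with $\lambda_0>0$ and $\lambda_{max}<\infty$. Their exact form is left to [6], which we have not consulted, so we compare with that description. Bounded third derivatives imply (R1), by the mean value inequality. Condition (R2) says only that the Newton step is defined on the path. We assume no uniformity in $\lambda$, and no uniqueness or continuity of the path. Coordinates of $\nabla J$ may vanish, since we never divide by them.

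Neither condition can simply be dropped. In both examples below, $p=1$ and $J(\beta)=\beta$.

- **Continuous Hessians do not suffice in (R1).** Take $C(\beta)=\frac12\beta^2+\frac25|\beta|^{5/2}-\beta$ and $\lambda_0=1$. Then $\beta_0=0$ and $\beta_1=-\epsilon$, while $\hat\beta(1+\epsilon)=-x$ with $x+x^{3/2}=\epsilon$. The error is $x^{3/2}\sim\epsilon^{3/2}$.
- **(R2) cannot be waived even at one point.** Take $C(\beta)=\frac14\beta^4-\beta$ and $I=[\frac12,2]$, so that $\hat\beta(\lambda)=(1-\lambda)^{1/3}$. If $\lambda_{t+1}=1$, then $\beta_{t+1}=\frac23\beta_t$ whenever the step is defined. The consecutive errors $|\beta_t-\epsilon^{1/3}|$ and $\frac23|\beta_t|$ cannot both be $O(\epsilon^2)$.

## 5 Extensions

**Starting from the unregularized fit**

The experiments in [7] start at $\lambda_0=0$, which the theorem there excludes. Theorem 1 remains true in this case, provided its hypotheses hold at $0$ as well. Allow $\lambda\ge0$ in the definition of $U$, and take all neighborhoods relative to this half-space. The objective is still convex, so $\Psi$ is still injective. Because $\Psi$ preserves $\lambda$, its inverse is locally the restriction to the half-space of the $C^1$ inverse given by the inverse function theorem. The rest of the proof is unchanged.

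**The leading error term**

Suppose that $C$ and $J$ have continuous third derivatives near the path, so that $b$ is $C^2$ near $S$. For a full increment, put $\lambda=\lambda_{t+1}$ and $w=\nabla J(\hat\beta(\lambda))$. Theorem 1 gives

$$v=g(\lambda_t,\beta_t)+\epsilon\nabla J(\beta_t)=\epsilon w+O(\epsilon^2).$$

Substituting in (5), we obtain, uniformly in $t$,

$$\beta_{t+1}-\hat\beta(\lambda)=-\tfrac12\epsilon^2\,D_v^2b(\lambda,0)[w,w]+o(\epsilon^2).$$

To leading order the error depends on the current $\lambda$ and not on earlier steps. This accounts for the self-correction observed in [7]. In the Poisson example the leading term is $\epsilon^2/(2(y-\lambda)^2)$, so the exponent in Theorem 1 is sharp.
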